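\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tY}{\mathcal Y}
\newcommand{\tZ}{\mathcal Z}
\newcommand{\tU}{\mathcal U}
\newcommand{\tT}{\mathcal T}
\newcommand{\tA}{\mathcal A}
\newcommand{\tW}{\mathcal W}
\newcommand{\tF}{\mathcal F}
\newcommand{\tL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Unfold}{Unfold}
\allowdisplaybreaks

\begin{document}

\title{Supervised tensor decomposition with imperfect features:\\ sharp low-degree limits in the rank-one Gaussian model}
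\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Features on the modes of a tensor lower the signal that efficient decomposition requires, provided that they span the tensor factors. In practice they explain only part of each factor. We determine what such features are worth for a rank-one tensor in Gaussian noise, whose factors are Gaussian with known covariance matrices that encode the features. The answer is the first point at which an explicit scalar curve reaches the signal level. A polynomial-time algorithm attains this accuracy. No estimator formed from $D$ adaptive rounds of tensor contractions and a polynomial of degree $D$ does better. The two bounds agree up to factors $1\pm\eps$ in accuracy and in signal. They require that the covariances have large stable rank and that the signal exceed the spectral threshold, in both cases by a factor polynomial in $D$, $1/\eps$ and logarithms. Below that threshold by such a factor, these estimators learn almost nothing. The spectra and dimensions are otherwise arbitrary. The result reveals a second computational barrier, absent for perfect features, and locates it with its exact constant when the features are weak and few.
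\end{abstract}

\noindent{\it Keywords:} Tensor decomposition, Side information, Statistical-computational gap, Low-degree polynomials, Approximate message passing

\section{Introduction}

The entities that index a data tensor usually come with features. Subjects have clinical covariates, brain regions have coordinates, and countries have economic indicators. Supervised tensor decomposition, proposed by \citet{hu}, uses these features by requiring each tensor factor to lie in their span. One benefit is computational. Consider an order-$K$ tensor of dimension $d$, and let $\beta$ be the ratio of the squared signal norm to the noise variance. Without features, exhaustive search recovers the factors when $\beta\gg d$, while known efficient methods need $\beta\gtrsim d^{K/2}$ \citep{mr,zx}. With $p$ features on each mode, \citet{hu} show that $\beta\gtrsim p^{K/2}$ is enough.

This gain rests on the assumption that the features explain the factors completely. Suppose instead that they explain a fraction $\rho$ of the variance. Projecting on the features then discards most of the signal, and ignoring them leaves the threshold at $d^{K/2}$. The same dilemma arises with many features of decreasing relevance. How accurately can an efficient method estimate the factors, and how good must the features be to close the computational gap?

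We answer these questions for rank-one signals in Gaussian noise, with hardness measured by low-degree polynomials and adaptive tensor contractions. The features on mode $k$ enter through the known covariance $\Sigma_k$ of a Gaussian factor. The spectrum of $\Sigma_k$ determines an increasing function $Q_k$, and the $K$ functions combine into a \emph{barrier curve}
\[
B(s)=\frac{s}{Q_1(s)\cdots Q_K(s)},\qquad s\ge1 .
\]
Let $s^*$ be the first point at which $B$ reaches $\beta$. Theorem~\ref{thm:alg} gives a polynomial-time algorithm whose squared overlap with the $k$-th factor is $Q_k(s^*)$. Theorem~\ref{thm:low} shows that $D$ rounds of contractions followed by a polynomial of degree $D$ cannot exceed this value. Both statements are non-asymptotic and hold up to factors $1\pm\eps$ in the overlap and in $\beta$. They assume that $\beta\prod_k\|\Sigma_k\|_F$ and the stable ranks of the $\Sigma_k$ exceed a fixed power of $D\log(d+\beta)/\eps$. When $\beta\prod_k\|\Sigma_k\|_F$ is below the reciprocal of that power, these estimators gain almost nothing from the tensor.

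For example, let $K\ge3$ and give every mode $p$ features that explain a fraction $\rho$ of the variance, with $d^c\le p\le d/2$. The features do not change the exponent of the threshold unless $\rho$ exceeds $\sqrt{p/d}$, although the chance level is only $p/d$. For larger $\rho$, the threshold for learning more than the features explain has the polynomial order of
\[
\max\left\{\frac{p^{K/2}}{\rho^K},\ \frac{d}{\rho^{K-2}}\right\}.
\]
The first term is the cost of decomposing the projected tensor. The second is the cost of leaving the feature space. When $\rho\to0$ and the second term dominates by a power of $d$, the transition is sharp, with leading constant $(K-2)^{K-2}/(K-1)^{K-1}$.

Three lines of earlier work are relevant. The first concerns factor models with covariates. \citet{lock} add a random effect to a covariate-driven factor, and \citet{chen} estimate loadings that have a component outside the covariate space by iteratively projected SVD. Weak or inexact side information has also been used for tensor completion \citep{yu,ling}. These papers study particular estimators. They do not identify the best accuracy available to efficient ones.

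The second line concerns spiked tensor models. \citet{mr} observed that a vector correlated with the spike helps approximate message passing (AMP). \citet{lesieur} and \citet{kadmon} computed AMP phase diagrams for factors with i.i.d.\ entries of nonzero mean, and \citet{tab} coupled a tensor with a spiked matrix. The equation $B(s)=\beta$ is the fixed-point equation of this theory, written for general covariances. Our contribution is to prove which solution can be reached from centered factors, and that it cannot be passed, when the spectra span polynomially different scales.

The third line concerns lower bounds for restricted algorithms. \citet{sw} bounded low-degree estimation by cumulants. \citet{sohn} and \citet{fu} obtained sharp thresholds for improving on a trivial estimator. Identifying a nontrivial optimal error is harder. For rank-one matrices with i.i.d.\ factor entries, AMP is optimal among first-order methods with a bounded number of iterations \citep{cmw,mwu} and among polynomials of bounded degree \citep{mwein}. A recent preprint of \citet{zli}, which we cite from memory, reaches growing degree in the planted submatrix model by conditioning cumulants on an auxiliary Gaussian channel. We treat tensors of any fixed order with general covariances, and let both the degree and the number of iterations grow.

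Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:model} gives the model and three examples. Section~\ref{sec:est} contains the algorithm and the main results, which Section~\ref{sec:conn} compares with earlier techniques. The proofs are in Section~\ref{sec:proof}, and Section~\ref{sec:disc} discusses what remains open.

\section{Preliminaries}\label{sec:pre}

Calligraphic letters denote tensors, apart from $\sigma$-fields $\tF$ and subspaces $\tL$. We write $\Unfold_k(\tY)$ for the mode-$k$ unfolding, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the Euclidean or spectral norm. The orthogonal projection on a subspace $V$ is $P_V$, and $P_V^\perp=I-P_V$. For vectors $v_1,\dots,v_K$, put $v_{-k}=\bigotimes_{j\ne k}v_j$. We call $\Unfold_k(\tY)v_{-k}$ a \emph{contraction}. In a product such as $x\otimes v_{-k}$, the vector $x$ is placed on mode $k$.

The order $K\ge2$ is fixed. Constants $C$ depend only on $K$ and may change from line to line. The symbols $\lesssim$ and $\asymp$ hide constant factors.

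We use three standard facts \citep{ver}. Let $g$ be a standard Gaussian vector, $G$ an $n\times n'$ standard Gaussian matrix, and $M$ a fixed symmetric matrix. Then
\begin{align}
&\E\exp\left\{|g^TMg-\tr M|/(C\|M\|_F)\right\}\le2,\label{eq:hw}\\
&\|MG\|\le\|M\|_F+\|M\|(\sqrt{n'}+x)\quad\text{with probability at least }1-e^{-x^2/2},\label{eq:chevet}\\
&\|GG^T-n'I\|\le C(\sqrt{nn'}+n)\quad\text{with probability at least }1-2e^{-n}.\label{eq:wishart}
\end{align}

\section{Motivation and model}\label{sec:model}

\subsection{General framework}

We observe a tensor in $\R^{d_1\times\cdots\times d_K}$,
\begin{equation}\label{eq:model}
\tY=\sqrt\beta\,\tU+\tZ,\qquad \tU=u_1\otimes\cdots\otimes u_K,\qquad u_k\sim N(0,\Sigma_k),\quad \tr\Sigma_k=1 .
\end{equation}
The noise $\tZ$ has i.i.d.\ standard Gaussian entries, and $u_1,\dots,u_K,\tZ$ are independent. The signal level $\beta$ and the possibly singular matrices $\Sigma_k$ are known.

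The covariances carry the side information. Let $X_k$ be a feature matrix, and suppose that $u_k$ is $X_k$ times a Gaussian coefficient vector with covariance $\Omega_k$, plus an isotropic random effect. Then $\Sigma_k$ is $X_k\Omega_kX_k^T$ plus a multiple of the identity. The number of features may exceed $d_k$. Throughout, we write
\[
d=\max_kd_k\ge3,\qquad f_k=\|\Sigma_k\|_F\in[d^{-1/2},1],\qquad \Lambda=\log(d+\beta).
\]

If we could observe $\sqrt\gamma\,u_k$ in standard Gaussian noise, the posterior mean of $u_k$ would have expected squared norm
\[
\psi_k(\gamma)=\tr\left\{\gamma\Sigma_k^2(I+\gamma\Sigma_k)^{-1}\right\}\in[0,1).
\]

\begin{defn}[Barrier curve]
For $s>0$, let $\gamma_k(s)$ be the solution of $\gamma\psi_k(\gamma)=s$, and put $Q_k(s)=\psi_k(\gamma_k(s))$. Define
\[
B(s)=\frac{s}{\prod_kQ_k(s)},\qquad s^*(\beta)=\min\{s\ge1:B(s)\ge\beta\},\qquad q_k^*(\beta)=Q_k(s^*(\beta)).
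\]
\end{defn}

The minimum exists because $B$ is continuous and $B(s)\ge s$. The meaning of $B$ comes from the identity
\begin{equation}\label{eq:id}
B(s)\prod_{j\ne k}Q_j(s)=\gamma_k(s).
\end{equation}
Suppose that we have unit vectors with squared overlaps $\langle v_j,u_j\rangle^2=Q_j(s)$. Contracting $\tY$ with them gives a view of $u_k$ of strength $\beta\prod_{j\ne k}Q_j(s)$. By \eqref{eq:id}, this view improves the overlap exactly when $\beta>B(s)$.

\subsection{Three examples}

\begin{example}[Perfect features]\label{ex:perfect}
Let $P_k$ project on the span of $p$ features, and take $\Sigma_k=P_k/p$. This is the rank-one Gaussian case of the model of \citet{hu}, with random coefficients. Taking $p=d_k$ gives the unsupervised model.
\end{example}

\begin{example}[Partially informative features]\label{ex:partial}
Let $d_k=d$, and let the feature space carry a fraction $\rho$ of the variance:
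\[
\Sigma_k=\frac{\rho}{p}P_k+\frac{1-\rho}{d-p}(I-P_k).
\]
\end{example}

\begin{example}[Kernel features]\label{ex:kernel}
Let $\Sigma_k$ be a normalized $d\times d$ similarity matrix whose $i$-th eigenvalue is proportional to $\max(i,p)^{-\alpha}$, with $0\le\alpha<1$. After the first $p$ eigenvectors, relevance decays at a polynomial rate.
\end{example}

\section{Estimation}\label{sec:est}

\subsection{Filtered alternating iteration}

Our algorithm starts from a spectral estimate on the most informative band of eigenvectors of each $\Sigma_k$. It then alternates over the modes. Each update contracts the tensor and applies the filter
\[
W_k(\gamma)=\gamma\Sigma_k(I+\gamma\Sigma_k)^{-1},
\]
with $\gamma$ increasing over time. Early iterates therefore favor the leading features, and later ones may leave their span.

Reusing the same noise would bias the iteration, while fresh noise at every step would waste signal. We orthogonalize successive contractions, as in \citet{mwu}, and take the few contaminated coordinates from weak independent copies of the data. The copies come from Gaussian cloning \citep{bbh}. Given positive weights $\pi_i$ that sum to one and independent standard Gaussian tensors $\tZ_i'$, put
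\[
\tY^{(i)}=\tY+\pi_i^{-1/2}\tZ_i'-\sum_j\pi_j^{1/2}\tZ_j' .
\]
Computing covariances shows that $\tY^{(i)}=\sqrt\beta\,\tU+\pi_i^{-1/2}\tZ^{(i)}$, with independent standard Gaussian tensors $\tZ^{(i)}$.

\begin{algorithm}[ht]
\caption{Filtered alternating iteration}\label{alg}
\begin{algorithmic}[1]
\Require Tensor $\tY$, covariances $\Sigma_k$, signal level $\beta$, tolerance $\eps$, starting level $L$.
\State Set $\delta=\eps/(4K)$, $s^-=s^*((1-\eps)\beta)$, $T=\lceil\delta^{-1}\log(s^-/L)\rceil$ and $s_t=\min(e^{\delta t}L,s^-)$.
\State Form a copy $\tY^{(0)}$ of weight $1-\delta$, and copies $\tY^{\rm ini}$ and $\tY^{(t,k)}$, $1\le t\le T$, $1\le k\le K$, each of weight $\pi=\delta/(KT+1)$.
\State Group the positive eigenvalues of $\Sigma_k$ into dyadic intervals. Let $E_k$ be the eigenspace of the group with the largest sum of squares. Relabel the modes so that $\dim E_1$ is largest.
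\State Project $\tY^{\rm ini}$ on $\bigotimes_kE_k$. For $k\ge2$, let $v_k$ be the top left singular vector of the mode-$k$ unfolding, and set $V_k=\Span(v_k)$. Set $V_1=\{0\}$.
\For{$t=1,\dots,T$ and, within each $t$, $k=1,\dots,K$}
\State Let $\omega_{t,k}$ be the normalized part of $v_{-k}$ orthogonal to all $\omega_{i,k}$, $i<t$ (zero if there is none).
\State $y_{t,k}\gets\sqrt{1-\delta}\,\{P_{V_k}^\perp\Unfold_k(\tY^{(0)})+P_{V_k}\Unfold_k(\tY^{(t,k)})\}\,\omega_{t,k}$.
\State $y\gets\sum_{i\le t}\langle v_{-k},\omega_{i,k}\rangle y_{i,k}$ and $W\gets W_k(\gamma_k(s_t))$.
\State $v_k\gets Wy/\|Wy\|$ and $V_k\gets V_k+\Span(v_k)$.
\EndFor
\Ensure Unit vectors $v_1,\dots,v_K$.
\end{algorithmic}
\end{algorithm}

\subsection{Statistical accuracy}

\begin{assumption}
We use the following conditions, indexed by a number $L$.
\begin{itemize}
\item[A1.] $\|\Sigma_k\|\le f_k/L$ for every $k$.
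\item[A2.] $\beta\prod_kf_k\ge L$.
\item[A2$'$.] $\beta\prod_kf_k\le1/L$.
\end{itemize}
\end{assumption}

Condition A1 says that each stable rank $f_k^2/\|\Sigma_k\|^2$ is at least $L^2$. It prevents the accuracy from depending on a few random coefficients. Conditions A2 and A2$'$ place $\beta$ on either side of the \emph{spectral threshold} $1/\prod_kf_k$, which equals $p^{K/2}$ in Example~\ref{ex:perfect}. In both theorems below, $C_0$ is a sufficiently large constant depending only on $K$.

\subsubsection{Accuracy attained in polynomial time}

\begin{thm}[Attainable accuracy]\label{thm:alg}
Let $0<\eps\le1/2$, and assume A1 and A2 with $L\ge(\Lambda/\eps)^{C_0}$. Under model \eqref{eq:model}, with probability at least $1-d^{-10}$, the output of Algorithm~\ref{alg} satisfies $\prod_k\langle v_k,u_k\rangle>0$ and
\[
\langle v_k,u_k\rangle^2\ge\left(1-\frac{\eps}{4K}\right)q_k^*((1-\eps)\beta)\qquad\text{for all }k .
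\]
The algorithm uses one eigendecomposition and at most one SVD per mode, followed by $O(\Lambda/\eps)$ updates.
\end{thm}

\subsubsection{A matching limit}

We prove optimality in a class that combines two common models of efficient computation.

\begin{defn}[Estimators of complexity $D$]\label{def:class}
An estimator has complexity $D$ if it has the following form. In each of $D$ rounds it chooses vectors $v_1,\dots,v_K$ and receives the contractions $\Unfold_k(\tY)v_{-k}$ for all $k$. It then returns a tensor whose entries are polynomials in $\tY$ of degree at most $D$. The chosen vectors and the coefficients of the polynomials may be arbitrary measurable functions of the earlier answers and of independent randomness.
\end{defn}

The class contains all polynomials of degree $D$, the usual proxy for efficient algorithms in such problems \citep{kwb,sw}. It also contains $D$ steps of rank-one alternating least squares, gradient descent or AMP from a random start, with any use of the features and any post-processing.

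The target $\tT$ is either $u_k\otimes u_k$ or $\tU$. For $q=(q_1,\dots,q_K)$, put $q^{\tT}=q_k^2$ in the first case and $q^{\tT}=\prod_kq_k$ in the second. Define
\[
\Corr_D(\tT)=\sup\left\{\E\langle\tA,\tT\rangle:\ \tA\text{ has complexity }D,\ \E\|\tA\|_F^2\le1\right\}.
\]
The optimal mean squared error in the class is $\E\|\tT\|_F^2-\Corr_D(\tT)^2$. Since an estimator may add noise to $\tY$, the quantity $\Corr_D$ is nondecreasing in $\beta$.

\begin{thm}[Limit for estimators of complexity $D$]\label{thm:low}
Consider model \eqref{eq:model}. Let $0<\eps\le1/2$, $D\ge1$ and $L\ge(D\Lambda/\eps)^{C_0}$.
\begin{enumerate}
\item[(a)] Under A1 and A2, for each target $\tT$,
\[
\Corr_D(\tT)^2\le(1+\eps)\,\{q^*((1+\eps)\beta)\}^{\tT}.
\]
\item[(b)] Under A2$'$, $\Corr_D(u_k\otimes u_k)\le C(D+\Lambda)f_k$ for all $k$.
\end{enumerate}
\end{thm}

Part (a) is matched by the estimators $v_k\otimes v_k$ and $\bigotimes_kv_k$ of Theorem~\ref{thm:alg}. Thus, up to the factors $1\pm\eps$, the mean squared error $1-\prod_kq_k^*(\beta)$ for $\tU$ is attained in polynomial time and is not improved at complexity $D$. The perturbation of $\beta$ allows for jumps of $q^*$. In part (b), the value $f_k$ is attained without data by the constant estimator $\Sigma_k/f_k$.

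\subsection{The examples revisited}

In this subsection $K\ge3$, $d_k=d\to\infty$ and $\beta\le d^K$. We fix $c\in(0,1)$ and take $D=\lfloor d^{c'}\rfloor$, where $c'>0$ is small enough in terms of $c$, $K$ and, for Example~\ref{ex:kernel}, $\alpha$. We say that \emph{recovery succeeds} if Algorithm~\ref{alg}, for suitable $\eps$ and $L$, gives $\langle v_k,u_k\rangle^2\to1$ in probability for all $k$. We say that the \emph{optimal overlap is $a$} if, for all $k$, the algorithm attains $(1-o(1))a$ with probability tending to one and $\Corr_D(u_k\otimes u_k)\le(1+o(1))a$.

\begin{cor}[Partially informative features]\label{cor:partial}
Let $J$ modes follow Example~\ref{ex:partial} with common $\rho$ and $d^c\le p\le d/2$. Let the other modes have $\Sigma_k=I/d$.
\begin{enumerate}
\item[(a)] Put $\beta_c=d^{K/2}$ if $\rho\le\sqrt{p/d}$, and otherwise
\[
\beta_c=\max\left\{d^{(K-J)/2}\left(\frac{\sqrt p}{\rho}\right)^{J},\ \frac{d}{\rho^{K-2}}\right\}.
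\]
Recovery succeeds if $\beta\ge d^c\beta_c$. If $\beta\le d^{-c}\beta_c$, then $\Corr_D(u_k\otimes u_k)\le\rho+o(1)$ for all $k$.
\item[(b)] Let $J=K$, $\rho\to0$, $p^{K/2}\le\rho^2d^{1-c}$ and $\beta=\mu d/\rho^{K-2}$ with $\mu>0$ fixed. Put
\[
\mu_K=\frac{(K-2)^{K-2}}{(K-1)^{K-1}}.
\]
Recovery succeeds if $\mu>\mu_K$. If $\mu<\mu_K$, the optimal overlap is $(1+z)\rho$, where $z$ is the smallest positive root of $z=\mu(1+z)^{K-1}$.
\item[(c)] Let $J=K$, $p^{K/2}\le d^{1-c}$ and $\beta=\mu d$, with $\mu>0$ and $\rho\in(0,1)$ fixed. Let $z_\mu$ be the smallest positive root of
\[
z=\mu(1-\rho)\left(\frac{\rho+z}{1+z}\right)^{K-1}.
\]
At every continuity point of $\mu\mapsto z_\mu$, the optimal overlap is $(\rho+z_\mu)/(1+z_\mu)$. This function of $\mu$ has no jump if and only if $\rho\ge(1-2/K)^2$.
\end{enumerate}
\end{cor}

In part (b) we have $\beta/d\to\infty$, so exhaustive least squares is consistent for every $\mu>0$ \citep{zx}. The transition, which lies at $\beta=d/(4\rho)$ for order three, is therefore not a statistical one. In part (c), the jump disappears for order three once the features explain one ninth of the variance. After a change of parameters, this is the tricritical point that \citet{lesieur} found for AMP with a non-centered Gaussian prior.

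\begin{cor}[Kernel features]\label{cor:kernel}
Let all modes follow Example~\ref{ex:kernel}, with $\alpha$ fixed, $p=d^{o(1)}$ and $\log p/\log\log d\to\infty$. Put
\[
\kappa=\max\{1,\ K\min(1/2,1-\alpha)\}.
\]
Recovery succeeds if $\beta\ge d^{\kappa+c}$, and $\Corr_D(u_k\otimes u_k)\to0$ if $\beta\le d^{\kappa-c}$.
\end{cor}

The kernel leaves the exponent $K/2$ unchanged for $\alpha\le1/2$. It lowers the exponent to the statistical value one exactly when $\alpha\ge1-1/K$.

\section{Connection to other lower-bound methods}\label{sec:conn}

The cumulant bound of \citet{sw} expands around the prior. It is effective when little can be learned, as in Theorem~\ref{thm:low}(b). In part (a) a substantial part of each factor can be learned, and we need to expand around the state in which the iteration stalls. Supplying that state as independent side information does not preserve constants, because it adds to the information already in the tensor.

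We obtain the state almost entirely from the tensor itself. We reveal a sequence of contractions, following the conditioning technique of \citet{bolt} and \citet{bm}; \citet{sim} use related conditioning for matrix query lower bounds. We also reveal the projections of the factors on the queried vectors. These few numbers carry little information, and they make the posterior \emph{exactly} a product of Gaussian laws. The revealed part of $\tY$ then cancels most of the linear term of the signal. As a result, the tree diagrams in the cumulant expansion have small leaves, and their sum is controlled by the slope of $B$.

\section{Proofs}\label{sec:proof}

We use the following properties of the barrier curve. All propositions are proved in Section~\ref{sec:aux}.

\begin{prop}[Barrier curve]\label{prop:curve}
The function $\psi_k$ is increasing and concave, with $\psi_k'(\gamma)=\|\Sigma_k(I+\gamma\Sigma_k)^{-1}\|_F^2$. Let $\nu_k(s)\in(0,1]$ be the value of $\gamma\psi_k'(\gamma)/\psi_k(\gamma)$ at $\gamma=\gamma_k(s)$.
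\begin{enumerate}
\item[(a)] We have
\[
\frac{\mathrm d\log\gamma_k}{\mathrm d\log s}=\frac1{1+\nu_k}\in[\tfrac12,1],\qquad
\frac{\mathrm d\log B}{\mathrm d\log s}=1-\sum_k\frac{\nu_k}{1+\nu_k}.
\]
\item[(b)] Under A1 with $L\ge4$, $f_k\sqrt s/2\le Q_k(s)\le f_k\sqrt s$ for $s\le L$.
\item[(c)] Under A1 and A2 with $L>2^{K+1}$, $B(s)<\beta/2$ for $1\le s\le L$.
\end{enumerate}
\end{prop}

\subsection{Proof of Theorem~\ref{thm:alg}}

By Proposition~\ref{prop:curve}(c), $L<s^-\le\beta$. Hence $1\le T\le C\Lambda/\eps$, and $B\le(1-\eps)\beta$ on $[1,s^-]$. The constants below are chosen so that the exceptional events have total probability at most $d^{-10}$.

\paragraph{Step 1: initialization.}
Eigenvalues of $\Sigma_k$ below $1/(2d)$ contribute at most $1/(2d)\le f_k^2/2$ to $f_k^2$. The others occupy at most $C\Lambda$ dyadic intervals. So the selected group consists of $n_k$ eigenvalues in some interval $[\sigma_k,2\sigma_k)$, with $n_k\sigma_k^2\ge f_k^2/(C\Lambda)$. Since $\sigma_k\le f_k/L$,
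\[
n_k\ge\frac{L^2}{C\Lambda}\ge L,\qquad n_k\sigma_k\ge\frac{Lf_k}{C\Lambda}\ge4f_k\sqrt L .
\]
By the chi-square tail bound, we may assume that $\|P_{E_k}u_k\|^2\ge n_k\sigma_k/2$ for all $k$.

Rescale the projected copy $\tY^{\rm ini}$ to have unit noise, and put $n=\prod_kn_k$. By A2, its squared signal norm $\lambda^2$ satisfies
\[
\lambda^2\ge\pi\beta\prod_k\frac{n_k\sigma_k}2\ge\frac{\pi L}{(C\Lambda)^{K/2}}\sqrt n\ge\sqrt{Ln}.
\]
For $k\ge2$ we have $n_k\le\sqrt{n_1n_k}\le\sqrt n$. Let $M$ be the mode-$k$ unfolding, viewed on $E_k$, and let $\bar u=P_{E_k}u_k/\|P_{E_k}u_k\|$. By \eqref{eq:wishart}, with probability at least $1-Ce^{-n_k}$,
\[
\left\|MM^T-(n/n_k)I-\lambda^2\bar u\bar u^T\right\|\le C(\lambda\sqrt{n_k}+\sqrt n)\le\lambda^2/4 .
\]
Comparing Rayleigh quotients gives $\langle v_k,\bar u\rangle^2\ge1/2$. Therefore
\begin{equation}\label{eq:seed}
\langle v_k,u_k\rangle^2\ge n_k\sigma_k/4\ge f_k\sqrt L\ge Q_k(s_0),\qquad k\ge2 .
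\end{equation}

\paragraph{Step 2: the noise in each update.}
Update $(t,k)$ reads $\tY^{(0)}$ only on the subspace $V_k^\perp\otimes\omega_{t,k}$. This subspace is orthogonal to all those read earlier. For an earlier update of mode $k$, the vectors $\omega$ are orthogonal. For an earlier update of another mode, the mode-$k$ component lies in $V_k$. Consequently, if $\omega_{t,k}\ne0$, then
\[
g_{t,k}=\{P_{V_k}^\perp\Unfold_k(\tZ^{(0)})+P_{V_k}\Unfold_k(\tZ^{(t,k)})\}\,\omega_{t,k}
\]
is standard Gaussian given the factors and everything read before. If $\omega_{t,k}=0$, let $g_{t,k}$ be an independent standard Gaussian vector; it will receive coefficient zero. Each matrix $G_k=[g_{1,k},\dots,g_{T,k}]$ is thus standard Gaussian and independent of the factors.

For $\omega_{t,k}\neq0$, the noise in $y_{t,k}$ is $g_{t,k}$ plus the remainder
\[
\left(\sqrt{(1-\delta)/\pi}-1\right)P_{V_k}\Unfold_k(\tZ^{(t,k)})\,\omega_{t,k}.
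\]
Since $\dim V_k\le T$, we may assume that all remainders have norm at most $C\sqrt{(T+\Lambda)/\pi}$. Put $R=C(\Lambda/\eps)^2$. The unit vector $v_{-k}$ lies in the span of $\omega_{1,k},\dots,\omega_{t,k}$, so the vector $y$ in the algorithm has the form
\begin{equation}\label{eq:y}
y=au_k+G_kh+\eta,\qquad a=\sqrt{(1-\delta)\beta}\prod_{j\ne k}\langle v_j,u_j\rangle,\qquad\|h\|=1,\quad\|\eta\|\le R .
\end{equation}
The vectors $h$ and $\eta$ depend on the data. The next step is uniform in both.

\paragraph{Step 3: filtering.}
Fix $(t,k)$, drop the index $k$, and put $\gamma=\gamma(s_t)$, $Q=Q(s_t)$ and $W=W(\gamma)$. These quantities are deterministic, with $\gamma Q=s_t\ge L$ and $Q\ge f\sqrt L/2$. Also $0\preceq W\preceq I$, and
\begin{equation}\label{eq:wiener}
\tr(W\Sigma)=Q,\qquad\tr(W^2\Sigma)+\|W\|_F^2/\gamma=Q .
\end{equation}
By \eqref{eq:hw}, \eqref{eq:chevet} and a union bound over $(t,k)$, we may assume that
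\begin{gather*}
|u^TWu-Q|\le Rf,\qquad\|Wu\|^2\le\tr(W^2\Sigma)+Rf\le2Q,\\
\|G^TWu\|\le R\sqrt Q,\qquad\|G^TW^2u\|\le R\sqrt Q,\qquad\|WG\|\le\|W\|_F+R .
\end{gather*}
Suppose that $a^2\ge\gamma$. Using \eqref{eq:y}, \eqref{eq:wiener} and $\|W\|_F\le\sqrt{s_t}$, we obtain
\begin{align*}
\langle u,Wy/a\rangle&\ge Q-Rf-3R\sqrt{Q/\gamma}\ge Q(1-CR/\sqrt L),\\
\|W(u+Gh/a)\|^2&\le\|Wu\|^2+2R\sqrt{Q/\gamma}+(\|W\|_F+R)^2/\gamma\le Q(1+CR/\sqrt L),\\
\|W\eta/a\|&\le R/\sqrt\gamma\le R\sqrt{Q/L}.
\end{align*}
For large $C_0$, the new iterate therefore satisfies $\langle v,u\rangle^2\ge(1-\delta)Q$, and $\langle v,u\rangle$ has the sign of $a$.

\paragraph{Step 4: induction.}
Suppose that $\langle v_j,u_j\rangle^2\ge(1-\delta)Q_j(s_{t-1})$ for all $j\ne k$ just before update $(t,k)$. By \eqref{eq:seed}, this is true for the first update. Identity \eqref{eq:id} and Proposition~\ref{prop:curve}(a) give
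\[
a^2\ge\frac{(1-\delta)^K\beta}{B(s_{t-1})}\gamma_k(s_{t-1})\ge\frac{(1-\delta)^K}{1-\eps}\gamma_k(s_{t-1})\ge e^\delta\gamma_k(s_{t-1})\ge\gamma_k(s_t).
\]
Step 3 yields $\langle v_k,u_k\rangle^2\ge(1-\delta)Q_k(s_t)$, which maintains the hypothesis. Since $s_T=s^-$, the overlap bound follows. The sign statement of Step 3, applied to the last update, shows that the product of the overlaps is positive. \qed

\subsection{Proof of Theorem~\ref{thm:low}}

We first describe the information to be revealed. Fix numbers $\gamma_k^0\ge0$ and an integer $N\ge D$. Let $\tF_0$ be generated by the randomness of the estimator and by observations of $\sqrt{\gamma_k^0}\,u_k$ in independent standard Gaussian noise. In round $t=1,\dots,N$, take $\tF_{t-1}$-measurable vectors $v_k^t$ and define
\[
V_k^t=\Span(v_k^1,\dots,v_k^t),\qquad b_k^t=P_{V_k^t}u_k,\qquad
\tL_t=\sum_kV_1^t\otimes\cdots\otimes\R^{d_k}\otimes\cdots\otimes V_K^t .
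\]
Let $\tF_t$ be generated by $\tF_{t-1}$, the vectors $b_k^t$, and $P_{\tL_t}\tY$. Put
\begin{equation}\label{eq:gamma}
\gamma_k^t=\gamma_k^0+\beta\prod_{j\ne k}\|b_j^t\|^2\quad(t\ge1),\qquad m_k^t=\E(u_k\mid\tF_t).
\end{equation}

\begin{prop}[Exact posterior]\label{prop:post}
\mbox{}
\begin{enumerate}
\item[(a)] Given $\tF_t$, the variables $u_1,\dots,u_K,P_{\tL_t}^\perp\tZ$ are independent. The last is standard Gaussian on $\tL_t^\perp$, and $u_k\sim N(m_k^t,\Gamma_k^t)$ with $\Gamma_k^t\preceq\Sigma_k(I+\gamma_k^t\Sigma_k)^{-1}$.
\item[(b)] Let $R=C\{N+\log(d/\eps)\}$. There is an event $H\in\tF_N$ such that $\E(\|\tT\|_F^2;H^c)\le\eps d^{-K}/4$ for each target, and on which, for all admissible $k$ and $t$,
\begin{gather*}
\|m_k^t\|^2\le\psi_k(\gamma_k^t)+Rf_k,\qquad\|b_k^{t+1}\|^2\le\psi_k(\gamma_k^t)+Rf_k,\\
\|b_k^{t+1}\|\ge\sqrt{\psi_k(\gamma_k^t)}-2\sqrt{Rf_k}\quad\text{whenever }v_k^{t+1}=m_k^t .
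\end{gather*}
\end{enumerate}
\end{prop}

In the first $D$ rounds we use the vectors chosen by the estimator $\tA$. Its answers are then $\tF_N$-measurable. Given $\tF_N$, the estimator is a polynomial of degree at most $D$ in $P_{\tL_N}^\perp\tY$. Let $\chi$ be the largest value of $\E(\langle\tA',\tT\rangle\mid\tF_N)$ over such polynomials $\tA'$ with $\E(\|\tA'\|_F^2\mid\tF_N)\le1$. We always have $\chi^2\le\E(\|\tT\|_F^2\mid\tF_N)$. If $\E\|\tA\|_F^2\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
(\E\langle\tA,\tT\rangle)^2\le\E\chi^2\le\E(\chi^2;H)+\eps d^{-K}/4 .
\end{equation}

\begin{prop}[Conditional low-degree bound]\label{prop:diag}
Fix a realization of $\tF_N$, and drop the superscript $N$. Let $q_k$ be positive numbers with $\|m_k\|^2\le q_k$.
\begin{enumerate}
\item[(a)] If $\|\Gamma_k\|_F\le q_k$ for all $k$ and $\beta\prod_kq_k\le\frac12\{K(D+1)\}^{-4K}$, then $\chi^2\le5q^{\tT}$.
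\item[(b)] Let $0<\tau\le1/4$, $\nu_k\in[0,2]$ and $s\ge\beta\prod_kq_k$, with $s^{1/4}\ge96K^2(D+1)^2\tau^{-5}$. Suppose that $\sum_k\nu_k/(1+\nu_k)\le1-2\tau$ and that, for all $k$,
\[
\|\Gamma_k\|\le\frac{2q_k}s,\qquad\|\Gamma_k\|_F^2\le\frac{\nu_kq_k^2}s,\qquad\|m_{-k}-b_{-k}\|^2\le\tau^2\prod_{j\ne k}q_j .
\]
Then $\chi^2\le e^{7\tau}q^{\tT}$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:low}(b)]
Take $\gamma_k^0=0$ and $N=D$, and apply Proposition~\ref{prop:post} with $\eps=1/2$. Put $q_k=(R+1)f_k$, and work on $H$. Suppose that $\gamma_k^t\le1/f_k$ for all $k$. Then $\psi_k(\gamma_k^t)\le\gamma_k^tf_k^2\le f_k$, so $\|b_k^{t+1}\|^2\le q_k$. By A2$'$,
\[
\gamma_k^{t+1}\le\frac{(R+1)^K}{Lf_k}\le\frac1{f_k}.
\]
By induction $\|m_k^N\|^2\le q_k$. Also $\|\Gamma_k^N\|_F\le f_k$ and $\beta\prod_kq_k\le(R+1)^K/L$. Proposition~\ref{prop:diag}(a) and \eqref{eq:cs} give $\Corr_D(u_k\otimes u_k)^2\le6q_k^2$.
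\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}(a)]
Set
\[
\theta=\frac{\eps}{8\Lambda},\qquad\tau=\frac\theta4,\qquad\delta=\frac{\theta^3}{200K},\qquad T=\left\lceil\frac2\delta\log\frac1\delta\right\rceil,\qquad N=D+T+1 .
\]

\emph{Step 1: a point where the curve rises.}
Let $\bar s$ be the smallest $s\ge1$ with $B(s)\ge e^{\eps/4}\beta s^\theta$. The point $s^+=s^*((1+\eps)\beta)$ is at most $2\beta$, so $e^{\eps/4}(s^+)^\theta\le e^{\eps/2}\le1+\eps$. Together with Proposition~\ref{prop:curve}(c), this gives $L<\bar s\le s^+$. Write $\bar\beta,\bar\gamma_k,\bar q_k,\bar\nu_k$ for the values of $B,\gamma_k,Q_k,\nu_k$ at $\bar s$. Minimality of $\bar s$ gives
\begin{equation}\label{eq:rise}
B(s)\le\bar\beta\,(s/\bar s)^\theta\quad(1\le s\le\bar s),\qquad\text{and hence}\qquad\sum_k\frac{\bar\nu_k}{1+\bar\nu_k}\le1-\theta .
\end{equation}
The second inequality follows by differentiating from the left at $\bar s$.

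Since $(1-2\delta)\bar\beta\ge\beta$ and $\Corr_D$ is monotone, it suffices to bound $\Corr_D$ at the signal level $(1-2\delta)\bar\beta$. We use this level in \eqref{eq:model} and \eqref{eq:gamma} from now on. Take $\gamma_k^0=\delta\bar\gamma_k$. After the $D$ rounds of the estimator, continue with $v_k^{t+1}=m_k^t$.

By concavity and Proposition~\ref{prop:curve}(b), $\psi_k(\gamma_k^t)\ge\delta\bar q_k\ge\delta f_k\sqrt L/2$. For large $C_0$ this implies $Rf_k\le(\delta/8K)^2\psi_k(\gamma_k^t)$. On $H$ we therefore have
\begin{equation}\label{eq:track}
\begin{gathered}
\|m_k^t\|^2,\ \|b_k^{t+1}\|^2\le\left(1+\frac\delta{2K}\right)\psi_k(\gamma_k^t)\quad\text{for all }t,\\
\|b_k^{t+1}\|^2\ge\left(1-\frac\delta{2K}\right)\psi_k(\gamma_k^t)\quad\text{for }t\ge D .
\end{gathered}
\end{equation}

\emph{Step 2: no sequence of contractions passes $\bar s$.}
If $\gamma_j^t\le\bar\gamma_j$ for all $j$, then \eqref{eq:id}, \eqref{eq:gamma} and \eqref{eq:track} give
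\[
\gamma_k^{t+1}\le\{\delta+(1-2\delta)(1+\delta)\}\bar\gamma_k\le\bar\gamma_k .
\]
So the bound holds in every round, and $\|m_k^N\|^2\le q_k:=(1+\delta/2K)\bar q_k$.

\emph{Step 3: the added rounds come close to $\bar s$.}
Put $s_i=\bar s\min(\delta^2e^{i\delta},e^{-5\delta/\theta})$, which is at least one. We claim that $\gamma_k^{D+i}\ge\gamma_k(s_i)$ for all $k$. For $i=0$, Proposition~\ref{prop:curve}(a) gives $\gamma_k(\delta^2\bar s)\le\delta\bar\gamma_k\le\gamma_k^D$. If the claim holds for $i$, then \eqref{eq:track}, \eqref{eq:id} and \eqref{eq:rise} yield
\[
\gamma_k^{D+i+1}\ge e^{-4\delta}\bar\beta\prod_{j\ne k}Q_j(s_i)=e^{-4\delta}\frac{\bar\beta}{B(s_i)}\gamma_k(s_i)\ge e^\delta\gamma_k(s_i)\ge\gamma_k(s_{i+1}).
\]
By the choice of $T$ and Proposition~\ref{prop:curve}(a),
\begin{equation}\label{eq:close}
\gamma_k^{N-1},\ \gamma_k^N\ge e^{-5\delta/\theta}\bar\gamma_k .
\end{equation}

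\emph{Step 4: the polynomial adds little.}
We verify the conditions of Proposition~\ref{prop:diag}(b) with $s=\bar s$ and $\nu_k=e^{10\delta/\theta}\bar\nu_k$. First, $(1-2\delta)\bar\beta\prod_kq_k\le\bar s$, and $\bar s>L$ is large enough. By \eqref{eq:rise},
\[
\sum_k\frac{\nu_k}{1+\nu_k}\le e^{10\delta/\theta}(1-\theta)\le1-2\tau .
\]
Next, $\gamma^2\psi_k'(\gamma)$ is increasing in $\gamma$. Proposition~\ref{prop:post}(a), Step 2 and \eqref{eq:close} therefore give
\[
\|\Gamma_k\|\le\frac1{\gamma_k^N}\le\frac{2q_k}{\bar s},\qquad
\|\Gamma_k\|_F^2\le\psi_k'(\gamma_k^N)\le e^{10\delta/\theta}\psi_k'(\bar\gamma_k)\le\frac{\nu_kq_k^2}{\bar s}.
\]
Finally, $b_j=P_{V_j}m_j$ because $b_j$ has been revealed. By \eqref{eq:track}, \eqref{eq:close} and concavity, $\|b_j\|^2\ge(1-\delta/2K)e^{-5\delta/\theta}\bar q_j$. Hence
\[
\|m_{-k}-b_{-k}\|^2=\prod_{j\ne k}\|m_j\|^2-\prod_{j\ne k}\|b_j\|^2\le\frac{6K\delta}\theta\prod_{j\ne k}q_j\le\tau^2\prod_{j\ne k}q_j .
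\]
Thus $\chi^2\le e^{7\tau+\delta}\bar q^{\,\tT}\le(1+\eps/2)\bar q^{\,\tT}$ on $H$. Since $\bar q^{\,\tT}\ge d^{-K}$ and $\bar q_k\le Q_k(s^+)$, the result follows from \eqref{eq:cs}.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:partial} and~\ref{cor:kernel}}

Take $\eps=1/\log d$. Jensen's inequality gives $\psi_k(\gamma)\ge\gamma/(d+\gamma)$ for every covariance. Since $Q_k(s)$ solves $Q=\psi_k(s/Q)$, we get $Q_k(s)\gtrsim\min(1,\sqrt{s/d})$. In particular, $B(s)\asymp s$ for $s\ge d$, and $Q_k(s)\to1$ when $s/d\to\infty$. By Theorem~\ref{thm:alg}, recovery therefore succeeds under A1 and A2 whenever
\begin{equation}\label{eq:succ}
\max_{1\le s\le d}B(s)<(1-\eps)\beta\qquad\text{and}\qquad\beta/d\to\infty .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:partial}]
Take $L=d^{c/4}$. Condition A1 holds because the top eigenvalue has multiplicity at least $p$. On a mode with features,
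\begin{equation}\label{eq:psi2}
\psi(\gamma)=\frac{\gamma\rho^2}{p+\gamma\rho}+\frac{\gamma(1-\rho)^2}{d-p+\gamma(1-\rho)}\asymp\min\left(\rho,\frac{\gamma\rho^2}p\right)+\min\left(1,\frac\gamma d\right).
\end{equation}
Solving $Q=\psi(s/Q)$ gives
\begin{equation}\label{eq:Q2}
Q(s)\asymp\rho\min(1,\sqrt{s/p})+\min(1,\sqrt{s/d}),\qquad f\asymp Q(1).
\end{equation}
On the other modes, the first term is absent.

(a) If $\rho\le\sqrt{p/d}$, then $B(s)\asymp d^{K/2}s^{1-K/2}$ on $[1,d]$. Otherwise $B$ is comparable to a decreasing power of $s$ on $[1,p]$ and on $[\rho^2d,d]$, and to a power of $s$ in between. Its maximum on $[1,d]$ is then comparable to $\max\{B(1),B(\rho^2d)\}$. In both cases the maximum is of order $\beta_c\ge d$, and $B(1)\asymp1/\prod_kf_k$. The first claim follows from \eqref{eq:succ}.

Now let $\beta\le d^{-c}\beta_c$. If A2$'$ holds, Theorem~\ref{thm:low}(b) gives a correlation of $o(1)$. If not, $\beta'=L^2\beta$ satisfies A2, and $\beta'=o(\beta_c)$. Then $B(1)=o(\beta_c)$, so $\rho>\sqrt{p/d}$ and $\beta_c=d/\rho^{K-2}\asymp B(\rho^2d)$. Hence $s=s^*(2\beta')\le\rho^2d$ and $Q_j(s)\lesssim\rho$ for all $j$. By \eqref{eq:id}, $\gamma_k(s)=o(d)$, and so $Q_k(s)\le\rho+o(1)$. Apply Theorem~\ref{thm:low}(a) at $\beta'$ and use monotonicity.

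(b) Put $\beta_0=d/\rho^{K-2}$ and $x=s/(\rho^2d)$. Condition A2 holds, and \eqref{eq:Q2} gives
\begin{equation}\label{eq:env}
B(s)/\beta_0\lesssim d^{-c}+\min(x,x^{1-K/2}),\qquad1\le s\le d .
\end{equation}
So a crossing of the level $(1\pm\eps)\beta$ in $[1,d]$ requires $x\asymp1$. There $\gamma(s)=z\rho d$ with $z\asymp1$. Uniformly for $z$ in compact subsets of $(0,\infty)$, \eqref{eq:psi2} and \eqref{eq:id} give
\[
\psi/\rho\to1+z,\qquad B/\beta_0\to z/(1+z)^{K-1}.
\]
The last function increases up to $z=1/(K-2)$, where it takes its maximum $\mu_K$. For $\mu>\mu_K$, condition \eqref{eq:succ} holds. For $\mu<\mu_K$, the first crossings of both levels converge to the stated root, and the two theorems apply.

(c) Condition A2 and the bound \eqref{eq:env} still hold, so the first crossing has $s\asymp d$. With $\gamma=zd/(1-\rho)$, locally uniformly in $z>0$,
\[
\psi\to\frac{\rho+z}{1+z},\qquad\frac Bd\to h(z):=\frac z{1-\rho}\left(\frac{1+z}{\rho+z}\right)^{K-1}.
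\]
The first crossings converge to $z_\mu$ at continuity points, which gives the overlap. The map $\mu\mapsto z_\mu$ is continuous exactly when $h$ is strictly increasing. We have
\[
\frac{zh'(z)}{h(z)}=1-\frac{(K-1)(1-\rho)z}{(1+z)(\rho+z)}\ge1-(K-1)\frac{1-\sqrt\rho}{1+\sqrt\rho},
\]
with equality only at $z=\sqrt\rho$. The right side is nonnegative if and only if $\sqrt\rho\ge1-2/K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kernel}]
Put $a=\min(1/2,1-\alpha)$. The eigenvalues are $\sigma_i\asymp d^{\alpha-1}\max(i,p)^{-\alpha}$, so $f_k=d^{-a+o(1)}$. Condition A1 holds with $L=\sqrt p$. For an integer $n\le d$ we have $\psi(2/\sigma_n)\ge n\sigma_n/2$, and hence $Q(n)\ge n\sigma_n/2$. Combined with $Q(s)\gtrsim\sqrt{s/d}$, this gives $Q(s)\ge d^{-o(1)}(s/d)^a$ on $[1,d]$. Thus $B\le d^{\kappa+o(1)}$ there. If $\beta\ge d^{\kappa+c}$, both A2 and \eqref{eq:succ} hold.

Let $\beta\le d^{\kappa-c}$. If $\kappa>1$, apply Theorem~\ref{thm:low}(b) with $L=d^{c/2}$. If $\kappa=1$, reveal all factors except $u_k$. This leaves a Gaussian observation of $u_k$ of strength $\beta\prod_{j\ne k}\|u_j\|^2$. The posterior second moment has the form $mm^T+\Gamma$, and by concavity of $\psi$ its root mean squared Frobenius norm is at most $C\{\psi(\beta)+f_k\}$. This bounds the correlation of every estimator. With $n=\lceil d^{1-c/2}\rceil$, we have $\psi(\beta)\le\sum_{i\le n}\sigma_i+\beta/n\to0$.
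\end{proof}

\subsection{Auxiliary results}\label{sec:aux}

\begin{proof}[Proof of Proposition~\ref{prop:curve}]
Drop the index $k$. In terms of eigenvalues, $\psi(\gamma)=\sum_i\gamma\sigma_i^2/(1+\gamma\sigma_i)$, which gives the opening claims. Part (a) follows by differentiating $\log\gamma+\log\psi(\gamma)=\log s$. For (b), insert $\gamma=s/Q$ in $\gamma f^2/(1+\gamma\|\Sigma\|)\le\psi(\gamma)\le\gamma f^2$ to get
\[
Q^2\le sf^2\le Q^2+Qs\|\Sigma\| .
\]
For $s\le L$, the last term is at most $sf^2\sqrt s/L\le sf^2/2$. For (c), part (b) gives $B(s)\le2^Ks^{1-K/2}/\prod_kf_k\le2^K\beta/L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:post}]
(a) Split round $t$ into two stages. The first reveals the vectors $b_k^t$. Since the subspaces are $\tF_{t-1}$-measurable, this stage conditions each factor on a linear constraint and says nothing about the unread noise.

The second stage reveals $\tY$ on $\tL_t\cap\tL_{t-1}^\perp$. By induction, the noise there and the noise on $\tL_t^\perp$ are standard Gaussian, independent of each other and of the factors. The latter noise keeps these properties, and the law of the factors is multiplied by the Gaussian likelihood of the new coordinates.

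The likelihoods of successive rounds multiply to
\[
\exp\left\{\sqrt\beta\,\langle P_{\tL_t}\tY,P_{\tL_t}\tU\rangle-\tfrac\beta2\|P_{\tL_t}\tU\|_F^2\right\}.
\]
So the law of the factors given $\tF_t$ is their law given $\tF_0$, conditioned on $P_{V_k^t}u_k=b_k^t$ for all $k$ and tilted by this function. On the constraint set,
\[
P_{\tL_t}\tU=\bigotimes_kb_k^t+\sum_k(u_k-b_k^t)\otimes b_{-k}^t,
\]
and the $K+1$ terms are orthogonal. The tilt is therefore proportional to
\[
\prod_k\exp\left\{\langle h_k,u_k\rangle-\tfrac12(\gamma_k^t-\gamma_k^0)\|u_k\|^2\right\}
\]
for some $\tF_t$-measurable vectors $h_k$. It follows that the factors are independent Gaussian vectors. Moreover, $\Gamma_k^t$ is obtained from $\Sigma_k(I+\gamma_k^t\Sigma_k)^{-1}$ by conditioning on at most $t$ linear functionals. After the first stage of round $t+1$, the same description holds with $t+1$ functionals.

(b) Let $\tF$ be either $\tF_t$ or the $\sigma$-field after the first stage of round $t+1$. Let $m$ and $\Gamma$ be the conditional mean and covariance of $u_k$. The matrix $\Sigma_k(I+\gamma_k^t\Sigma_k)^{-1}$ has trace $1-\psi_k(\gamma_k^t)$. Conditioning subtracts a positive semidefinite matrix of rank at most $N$ and norm at most $f_k$. Since $\|m\|^2+\tr\Gamma=\E(\|u_k\|^2\mid\tF)$,
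\[
\left|\|m\|^2-\psi_k(\gamma_k^t)\right|\le Nf_k+\left|\E(\|u_k\|^2-1\mid\tF)\right| .
\]
By \eqref{eq:hw} and Jensen's inequality, the right side exceeds $Rf_k$ with probability at most $2e^{-R/C'}$, for an absolute constant $C'$.

For $\tF=\tF_t$, this bounds $\|m_k^t\|^2$ on both sides. For the other choice of $\tF$, the vector $b_k^{t+1}$ is a projection of $m$, which gives its upper bound. If $v_k^{t+1}=m_k^t\ne0$, then $\|b_k^{t+1}\|\ge\langle u_k,m_k^t\rangle/\|m_k^t\|$. Given $\tF_t$, the last variable is Gaussian with mean $\|m_k^t\|$ and variance at most $f_k$. This gives the lower bound outside a further event of probability $e^{-R/2}$. If $m_k^t=0$, the two-sided bound already makes the claimed lower bound nonpositive.

Let $H$ be the event that all the stated inequalities hold. Then $\mathbb P(H^c)\le CNe^{-R/C'}$. As $\E\|\tT\|_F^4\le C$, the Cauchy--Schwarz inequality completes the proof when the constant in $R$ is large.
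\end{proof}

We need two known results about cumulants.

\begin{lem}[{\citealp[Theorem 2.2]{sw}}]\label{lem:sw}
Let $(x,X)\in\R\times\R^M$ have finite moments. Let $Y=X+Z$, with $Z$ standard Gaussian and independent of $(x,X)$. Every polynomial $g$ of degree at most $D$ satisfies
\[
\{\E\,xg(Y)\}^2\le\E g(Y)^2\ \sum_{n=0}^D\frac1{n!}\sum_{i_1,\dots,i_n}\mathrm{cum}(x,X_{i_1},\dots,X_{i_n})^2,
\]
where $\mathrm{cum}$ denotes the joint cumulant.
\end{lem}

One may assume that $x$ is a function of $X$, since replacing it by $\E(x\mid X)$ changes neither side.

\begin{lem}[Diagram formula; \citealp{ls}]\label{lem:wick}
The joint cumulant of several products of centered jointly Gaussian variables is a sum over those pairings of all the variables that connect the products. Each pairing contributes the product of the covariances of its pairs.
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:diag}]
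All expectations are conditional on $\tF_N$. Write $u_k=m_k+\xi_k$. For part (a), put $\tU'=\tU$. For part (b), put
\[
\tU'=\tU-\sum_k\xi_k\otimes b_{-k}.
\]
The subtracted terms lie in $\tL_N$, so the remaining observation is $P_{\tL_N}^\perp(\sqrt\beta\,\tU'+\tZ)$. Let $\tW_n$ be the tensor of joint cumulants of $\tT$ and $n$ repetitions of $\tU'$. Apply Lemma~\ref{lem:sw} to each entry of $\tT$ and sum. Cumulants are multilinear and projections do not increase norms, so
\begin{equation}\label{eq:cum}
\chi^2\le\sum_{n=0}^D\frac{\beta^n}{n!}\|\tW_n\|_F^2 .
\end{equation}

\emph{Diagrams.}
Take vertices $0,1,\dots,n$. Each vertex $i\ge1$ has one slot of each color $1,\dots,K$. The root $0$ has two slots of color $k$ if $\tT=u_k\otimes u_k$, and one slot of each color if $\tT=\tU$. A \emph{diagram} $G$ is a partial matching of slots of equal color that makes the vertices connected.

By Lemma~\ref{lem:wick}, $\tW_n=\sum_G\tW_G$. The tensor $\tW_G$ has one index per slot. It is the outer product of $\Gamma_k$ on each edge of color $k$ and $m_k$ on each unmatched slot of color $k$. In part (b) there is one exception. At a non-root vertex whose only edge has color $k$, the other $K-1$ slots together carry $m_{-k}-b_{-k}$.

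(a) Every diagram has $\|\tW_G\|_F^2\le q^{\tT}(\prod_kq_k)^n$. There are at most two diagrams for $n=0$, and at most $\{K(D+1)\}^{2Kn}$ for $n\ge1$. So \eqref{eq:cum} is at most $q^{\tT}(4+\sum_{n\ge1}2^{-n})$.

(b) We expand $\|\tW_n\|_F^2=\sum_{G,G'}\langle\tW_G,\tW_{G'}\rangle$ and proceed in three steps.

\emph{One pair of diagrams.}
Choose a spanning forest $F$ of the multigraph $G\cap G'$ on $\{0,\dots,n\}$. Let $F$ have $r+1$ components, and thus $n-r$ edges. Call the edges of $(G\cup G')\setminus F$ \emph{extra}. Suppose that $i$ of them belong to both diagrams and $j$ to only one, and put $\ell=i+j$. Both diagrams are connected, so $j\ge2r$.

The extra edges touch at most $2\ell$ vertices. At those vertices, expand every difference $m_{-k}-b_{-k}$ into its two product tensors. This creates at most $16^\ell$ terms, and $\|b_k\|^2\le\|m_k\|^2\le q_k$. An untouched non-root leaf of $F$ has the same single edge in both diagrams. Its remaining slots contribute $\|m_{-k}-b_{-k}\|^2$.

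In each term, the union of the two matchings splits all other slots into alternating paths and cycles, each of one color. The inner product factors over them as follows.
\begin{itemize}
\item A common edge has two slots and contributes $\|\Gamma_k\|_F^2\le q_k^2\nu_k/s$.
\item A path with $h\ge0$ edges has $h+1$ slots. Its contribution has absolute value at most $q_k\|\Gamma_k\|^h\le q_k^{h+1}(2/s)^h$.
\item A cycle with $h\ge4$ edges has $h$ slots. It contributes $\tr\Gamma_k^h\le\|\Gamma_k\|_F^2\|\Gamma_k\|^{h-2}\le q_k^h(2s^{-3/4})^h$.
\end{itemize}
Every slot of color $k$ supplies one factor $q_k$. Together with $\beta^n$, these factors give at most $q^{\tT}s^n$. The total exponent of $s$ is therefore at most
\[
n-(n-r)-i-3j/4\le-\ell/4 .
\]
Let $w(F)$ be the product of $\nu_k$ over the edges of $F$, according to color, and of $\tau^2$ over its non-root leaves. At most $2\ell$ leaves are touched, so
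\[
\beta^n|\langle\tW_G,\tW_{G'}\rangle|\le q^{\tT}\,w(F)\,(32\tau^{-4}s^{-1/4})^\ell .
\]

\emph{Summing over extra edges.}
Given $F$, the pair $(G,G')$ is determined by its extra edges and by whether each lies in $G$, in $G'$ or in both. There are at most $\{3K^2(D+1)^2\}^\ell$ choices. By assumption, $96K^2(D+1)^2\tau^{-4}s^{-1/4}\le\tau$. Summing over $\ell\ge r$ in \eqref{eq:cum} gives
\begin{equation}\label{eq:forest}
\chi^2\le\frac{q^{\tT}}{1-\tau}\sum_{n\ge0}\frac1{n!}\sum_Fw(F)\,\tau^{r(F)},
\end{equation}
where $F$ now ranges over all slot matchings that form a forest on $\{0,\dots,n\}$.

\emph{Summing over forests.}
We weight labeled structures with $n$ non-root vertices by $1/n!$. Let $y_k$ be the total weight of the trees that hang from an edge of color $k$, including that edge. The first vertex of such a tree is either a leaf or carries subtrees on a nonempty set of its other slots. Thus $(y_k)$ is the increasing limit, over tree depth, of the iterates from zero of
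\[
y_k\ \longleftarrow\ \nu_k\Big\{\tau^2+\prod_{j\ne k}(1+y_j)-1\Big\}.
\]
Put $x_k=\tau\nu_k/(1+\nu_k)$, so that $\sum_kx_k\le\tau-2\tau^2$. Since $e^z-1\le z+z^2$ on $[0,1]$,
\[
\nu_k\Big\{\tau^2+\prod_{j\ne k}(1+x_j)-1\Big\}\le\nu_k\Big\{2\tau^2+\sum_{j\ne k}x_j\Big\}\le\nu_k(\tau-x_k)=x_k .
\]
By induction on depth, $y_k\le x_k$.

The component of the root has total weight $\prod(1+y_k)\le e^{2\tau}$, where the product runs over the slots of the root. For any other component, mark a vertex and drop its leaf factor, if it has one. This bounds the total weight of such a component by $\prod_k(1+y_k)\le3$. By the exponential formula for labeled structures, the double sum in \eqref{eq:forest} is at most $e^{2\tau}e^{3\tau}$. Finally, $(1-\tau)^{-1}\le e^{2\tau}$, and so $\chi^2\le e^{7\tau}q^{\tT}$.
\end{proof}

\section{Discussion and future work}\label{sec:disc}

In the rank-one Gaussian model, features help in two separate ways. The Frobenius norms of the covariances decide whether estimation can start. The rest of the spectrum decides how far it can go, through the first crossing of the barrier curve. Perfect features involve only the first effect. With imperfect features, an algorithm may find the explained part of every factor and still be unable to find the remainder.

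The results have several limits. Theorem~\ref{thm:low} is unconditional for the class of Definition~\ref{def:class}, but it is only evidence about all polynomial-time algorithms. We do not give matching bounds in the window $1/L<\beta\prod_kf_k<L$. For isotropic factors and $K\ge3$, no sharp constant is expected there, because running time can be traded against signal \citep{wem}. We also take the covariances as known and do not study their estimation.

Two extensions would bring the theory to the generality of \citet{hu}. For higher Tucker rank, the overlaps become matrices, and the scalar curve must be replaced by a matrix recursion. For binary or count data, the posterior given the contractions is no longer Gaussian. We expect the same curve to govern weak entrywise signals once $\beta$ is scaled by the Fisher information, but we have not proved this.

\begin{thebibliography}{99}\small
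\bibitem[Bayati and Montanari(2011)]{bm} Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Transactions on Information Theory}, 57.
\bibitem[Bolthausen(2014)]{bolt} Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Communications in Mathematical Physics}, 325.
\bibitem[Brennan et al.(2018)]{bbh} Brennan, M., Bresler, G., and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. \emph{Conference on Learning Theory}.
\bibitem[Celentano et al.(2020)]{cmw} Celentano, M., Montanari, A., and Wu, Y. (2020). The estimation error of general first order methods. \emph{Conference on Learning Theory}.
\bibitem[Chen et al.(2024)]{chen} Chen, E. Y., Xia, D., Cai, C., and Fan, J. (2024). Semi-parametric tensor factor analysis by iteratively projected singular value decomposition. \emph{Journal of the Royal Statistical Society, Series B}, 86.
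\bibitem[Fu and Sohn(2026)]{fu} Fu, D. and Sohn, Y. (2026). Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.
\bibitem[Hu et al.(2019)]{hu} Hu, J., Lee, C., and Wang, M. (2019). Supervised tensor decomposition with features on multiple modes. arXiv:1910.09499.
\bibitem[Kadmon and Ganguli(2018)]{kadmon} Kadmon, J. and Ganguli, S. (2018). Statistical mechanics of low-rank tensor decomposition. \emph{Advances in Neural Information Processing Systems}.
\bibitem[Kunisky et al.(2019)]{kwb} Kunisky, D., Wein, A. S., and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
\bibitem[Leonov and Shiryaev(1959)]{ls} Leonov, V. P. and Shiryaev, A. N. (1959). On a method of calculation of semi-invariants. \emph{Theory of Probability and Its Applications}, 4.
\bibitem[Lesieur et al.(2017)]{lesieur} Lesieur, T., Miolane, L., Lelarge, M., Krzakala, F., and Zdeborov\'a, L. (2017). Statistical and computational phase transitions in spiked tensor estimation. arXiv:1701.08010.
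\bibitem[Li and Ng(2026)]{ling} Li, J. and Ng, M. K. (2026). Tensor completion using subspace information. arXiv:2609.24501.
\bibitem[Li(2026)]{zli} Li, Z. (2026). Almost sharp equivalence between approximate message passing and low-degree polynomials. Preprint.
\bibitem[Lock and Li(2018)]{lock} Lock, E. F. and Li, G. (2018). Supervised multiway factorization. \emph{Electronic Journal of Statistics}, 12.
\bibitem[Montanari and Richard(2014)]{mr} Montanari, A. and Richard, E. (2014). A statistical model for tensor PCA. arXiv:1411.1076.
\bibitem[Montanari and Wein(2022)]{mwein} Montanari, A. and Wein, A. S. (2022). Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.
\bibitem[Montanari and Wu(2022)]{mwu} Montanari, A. and Wu, Y. (2022). Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101.
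\bibitem[Schramm and Wein(2022)]{sw} Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. \emph{Annals of Statistics}, 50.
\bibitem[Simchowitz et al.(2018)]{sim} Simchowitz, M., El Alaoui, A., and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{Symposium on Theory of Computing}.
\bibitem[Sohn and Wein(2025)]{sohn} Sohn, Y. and Wein, A. S. (2025). Sharp phase transitions in estimation with low-degree polynomials. \emph{Symposium on Theory of Computing}.
\bibitem[Tabanelli et al.(2025)]{tab} Tabanelli, H., Mergny, P., Zdeborov\'a, L., and Krzakala, F. (2025). Computational thresholds in multi-modal learning via the spiked matrix-tensor model. arXiv:2506.02664.
\bibitem[Vershynin(2018)]{ver} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Wein et al.(2019)]{wem} Wein, A. S., El Alaoui, A., and Moore, C. (2019). The Kikuchi hierarchy and tensor PCA. \emph{Symposium on Foundations of Computer Science}.
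\bibitem[Yu and Xi(2020)]{yu} Yu, C. L. and Xi, X. (2020). Tensor completion with nearly linear samples given weak side information. arXiv:2007.00736.
\bibitem[Zhang and Xia(2018)]{zx} Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. \emph{IEEE Transactions on Information Theory}, 64.
\end{thebibliography}

\end{document}
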